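# From the Berg–Purcell limit to the diffusion limit: exact information bounds for passive sensing at high concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect instrument of Berg and Purcell counts the molecules diffusing through a transparent sphere and averages the count. We determine the best precision that any unbiased estimator can extract from these counts, when the sphere holds many molecules, the observation is long, and the readings are frequent on the diffusive time scale. With $n=4\pi DacT$ molecular arrivals and $m$ equally spaced clock ticks, the inverse Fisher information about $\ln c$ is asymptotically $2/n+2/(5n+m)$. A quadratic estimator attains this value. The classical result $12/(5n)$ is thus the limit for a clock that is slow compared with the arrivals. We also prove that, in the limit of long times followed by high concentration, no equilibrium sensor inside the sphere can improve on $2/n$, even if its whole history is available. The first result gives the asymptotic information capacity of the instrument, with an explicit crossover from clock-limited to diffusion-limited behavior.

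---

Berg and Purcell [1] asked how well a transparent sphere of radius $a$ can measure the concentration $c$ of molecules with diffusion constant $D$. Averaging the number of molecules inside over a long time $T$ gives a relative variance $3/(5\pi DacT)$. This equals $12/(5n)$, where

$$n=4\pi DacT \tag{1}$$

is, to leading order, the mean number of distinct molecules that reach the sphere. A perfect absorber achieves $1/n$ [2]. Time-averaged receptor occupancy has a diffusive noise floor of the same order [3–6], equal to $2/n$ for a sphere with many receptors [4]. Jafarpour [7] recently optimized the spatial weighting for a monitor that also resolves positions.

Except for the absorber, these results concern particular estimators or classes of estimators. The distinction can matter, since maximum likelihood halves the variance for a well-mixed receptor [8]. When molecules leave and return, the record is not Markovian [9], and we know of no earlier sharp bound on all estimators.

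Komorowski [10] converted precision bounds into bits and proposed that timing is a resource which competes with diffusion in limiting them. That analysis uses a well-mixed receptor and a prescribed readout. It leaves open how much information diffusion itself permits, and how much of it depends on a clock when the readout is unrestricted. Here we answer both questions at high concentration.

The molecules are independent Brownian particles in $\mathbb R^3$, forming a Poisson field of density $c$. The instrument records their number $N_j$ in a ball $K$ of radius $a$ at times $j\delta$, for $j=0,\dots,m$, with $T=m\delta$. Let $\mathcal J$ be the Fisher information of the whole record about $\ln c$. Every unbiased estimator satisfies $\operatorname{Var}(\hat c)/c^2\ge 1/\mathcal J$.

**Theorem 1.** *As $ca^3\to\infty$, $DT/a^2\to\infty$ and $D\delta/a^2\to0$, at arbitrary relative rates,*

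$$\frac1{\mathcal J}=(1+o(1))\left[\frac2n+\frac{2}{5n+m}\right]. \tag{2}$$

*An unbiased estimator that is quadratic in the counts, with coefficients tuned to the operating point, has this relative variance.*

The estimator is easy to describe (Supplementary Sec. S2). Squared increments of the count measure how many molecules are crossing the surface, so they estimate the density there. The time-averaged surface density has relative variance $2/n$. The volume average reproduces it with an additional error $2/(5n)$, and filtered squared increments do so with an additional error $2/m$. Combining the two gives Eq. (2). The harder part is to show that nothing else in the counts helps (Secs. S3 and S4).

The first term of Eq. (2) holds far more generally. An *equilibrium sensor*, defined precisely in Sec. S5.1, may reflect, bind and store molecules inside $K$. Its dynamics obey detailed balance, the molecules outside diffuse freely, and it cannot label the molecules it releases. Examples are the two-state receptor with rebinding, and cooperative arrays of such receptors. Let $\mathcal J$ now refer to the complete continuous-time history inside $K$.

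**Theorem 2.** *There is an absolute constant $C$ such that every equilibrium sensor in a ball of radius $a$ satisfies, for $ca^3\ge1$,*

$$\limsup_{T\to\infty}\frac{\mathcal J}{n}\le\frac12+C\,(ca^3)^{-1/6}. \tag{3}$$

*For a general compact set $K$ of capacitance $\operatorname{Cap}K$, normalized to equal $a$ for the ball,*

$$\limsup_{T\to\infty}\frac{\mathcal J}{DcT}\le2\pi\operatorname{Cap}K+o(1)\qquad(c\to\infty),$$

*uniformly over equilibrium sensors in $K$.*

The bound also covers any downstream network or clock, driven or not, that reads the sensor without acting on it. In this respect it differs from the bound on the instantaneous state of an equilibrium network [11]. Theorem 1 shows that the constant $1/2$ is sharp.

To pass to bits we use the asymptotic capacity [10,12],

$$C_A^*=\log_2\left[\frac1{\sqrt{2\pi e}}\int\sqrt{\mathcal J}\,d\ln c\right].$$

**Corollary.** *For the counting instrument with $0<c\le c_{\max}$, put $n_{\max}=4\pi Dac_{\max}T$ and $x=m/n_{\max}$. As $c_{\max}a^3\to\infty$, $DT/a^2\to\infty$ and $D\delta/a^2\to0$,*

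$$C_A^*=\frac12\log_2\frac{n_{\max}}{\pi e}+\log_2\int_0^1\sqrt{\frac{5u^2+x}{6u^2+x}}\,du+o(1). \tag{4}$$

Three consequences follow in these regimes.

*(1) The Berg–Purcell value is a clock limit.* It is asymptotically optimal exactly when $m/n\to0$. The crossover occurs at $m\approx5n$, so the relevant time is the interval between molecular arrivals, which is much shorter than $a^2/D$. Raising the concentration at a given tick rate makes the instrument clock-limited.

*(2) A fast counter reaches the equilibrium limit.* For $m\gg n$, the total count alone gives $2/n$. Resolving positions, adding cooperative receptors, or applying maximum likelihood to their histories cannot improve the leading term.

*(3) The resources have definite values in bits.* A fast clock adds $\frac12\log_2(6/5)\approx0.13$ bit, and perfect absorption adds another half bit. The counter's capacity grows as $\frac12\log_2c_{\max}$ on both sides of the crossover.

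The converse proofs imitate a change of concentration by a weak drift that gathers molecules near the sensor. An observer who could follow individual molecules would detect this imitation easily. Without labels, only correlations between pairs reveal it, and we bound their contribution by exchanging pieces of two paths.

Several ingredients have precedents. Crossing counts are known estimators of local time [13], and occupation times of Poisson particle systems are classical [14]. The loss of information when pairings are hidden is the broken-sample phenomenon [15]. We use the Poisson Fock-space isometry [16], an imaginary-time form of the Morawetz virial identity, and Bernstein's gradient estimate. Our path weights resemble the local Bismut weights of Ref. [17], and Lemma 4 resembles linearity testing [18].

The error term in Theorem 1 is not quantified. Its clock is regular and calibrated, so the resource is time resolution rather than the normalization noise of Ref. [10]. We do not treat dilute ligand, or sensors that pump or consume it [19].

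---

# Supplemental Material

We set $D=a=1$, so Brownian motion has generator $\Delta$ and $n=4\pi cT$. Constants $C$ may depend on auxiliary functions and tolerances already fixed. They never depend on $c$, $T$, $\delta$ or the statistic being bounded.

## S1. Fisher information of a gas of paths

Let $\mu$ be the $\sigma$-finite law of a two-sided Brownian path $X$ whose position at each time has Lebesgue distribution. The molecular paths form a Poisson process of intensity $c\mu$. Norms and inner products refer to $L^2(\mu)$ and its tensor powers, and $\sigma$ denotes the shift by one tick.

The *pattern* of a path is $v=(v_0,\dots,v_m)$, where $v_j=\mathbf 1\{X_{j\delta}\in K\}$. Its increments are $w_j=v_j-v_{j-1}$. The record $N$ is the sum of all patterns.

For a function $\varphi$ on $\mathbb Z_+^{m+1}$ with $\varphi(0)=0$, define

$$\mathsf d\varphi(v,v')=\varphi(v+v')-\varphi(v)-\varphi(v'),$$

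$$f_1=\varphi,\qquad f_2=\mathsf d\varphi,\qquad f_3(\cdot,\cdot,v'')=\mathsf d[f_2(\cdot,v'')].$$

As functions of paths, these are bounded and vanish outside a set of finite measure.

For a bounded or polynomial statistic $F(N)$, take $\varphi(v)=\mathbb EF(N+v)-\mathbb EF(N)$. The Poisson perturbation formula and Fock-space isometry [16] state that

$$\partial_{\ln c}\mathbb EF=c\int f_1\,d\mu,\qquad \operatorname{Var}F=\sum_{j\ge1}\frac{c^j}{j!}\|f_j\|^2, \tag{S1}$$

where $f_j$ is the $j$th difference of $\varphi$ at zero.

Let $M$ be the number of paths that meet $K$ during $[0,T]$. The score of the record is $\mathbb E[M\mid N]-\mathbb EM$. Hence

$$\mathcal J=\sup_{F\text{ bounded}}\frac{(\partial_{\ln c}\mathbb EF)^2}{\operatorname{Var}F},\qquad \mathcal J\le\mathbb EM=c\left(4\pi T+8\sqrt{\pi T}+\frac{4\pi}3\right). \tag{S2}$$

The last equality is Smoluchowski's formula for the sphere.

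## S2. An estimator that attains the bound

### S2.1 Filtering the increments

The function $\Gamma(t)=\int_K e^{t\Delta}\mathbf 1_K\,dx$ is completely monotone, and $\Gamma(0)-\Gamma(t)\sim4\sqrt{\pi t}$ as $t\to0$. For $j\ge1$,

$$\gamma_j:=-\frac{\langle w_j,w_0\rangle}{\|w_0\|^2}=\frac{\Gamma((j+1)\delta)-2\Gamma(j\delta)+\Gamma((j-1)\delta)}{2(\Gamma(0)-\Gamma(\delta))}.$$

These numbers are nonnegative, decrease with $j$, and sum to $1/2$. In particular,

$$\Big\|\sum_jx_jw_j\Big\|^2\le2\|w_0\|^2\sum_jx_j^2. \tag{S3}$$

As $\delta\to0$, they converge to $\gamma_j^0=(2\sqrt j-\sqrt{j+1}-\sqrt{j-1})/2$. Since $\gamma_j\le1/(2j)$, the convergence holds in $\ell^2$. The limiting spectral density $s(\omega)=2\sum_j\gamma_j^0(1-\cos j\omega)$ is continuous and positive away from $\omega=0$.

Fix $\eta>0$. Approximating a truncation of $s^{-1/2}$ by trigonometric polynomials gives a finite real filter $(p_i)$ with $|\hat p|^2s$ arbitrarily close to $1$ in $L^2$. We can therefore choose it so that $z_j=\sum_ip_iw_{j+i}$ satisfies, for small $\delta$,

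$$\sum_l\langle z_l,z_0\rangle^2\le(1+\eta)\|z_0\|^4,\qquad\|z_0\|^2\asymp\sqrt\delta. \tag{S4}$$

Define

$$\hat c_1=\frac1{m|K|}\sum_{j=1}^mN_j,\qquad \hat c_2=\frac1{m'\|z_0\|^2}\sum_j\Big(\sum_ip_i(N_{j+i}-N_{j+i-1})\Big)^2.$$

The sum over $j$ in $\hat c_2$ runs over the $m'=m-O(1)$ positions where the filter fits. Both estimators are unbiased, the second because $\int z_j\,d\mu=0$.

### S2.2 The variance

The kernels $f_1$ of the two estimators are the averages $\bar\zeta_1,\bar\zeta_2$ of the shifts of $\zeta_1=v_0/|K|$ and $\zeta_2=z_0^2/\|z_0\|^2$. The only higher kernel belongs to $\hat c_2$:

$$f_2=\frac{2}{m'\|z_0\|^2}\sum_jz_j\otimes z_j,\qquad \frac12\|f_2\|^2\le\frac{2(1+\eta)}{m'}.$$

Each $\zeta_\alpha$ is a probability density that depends on a time window of length $O(\delta)$. Under $\zeta_\alpha\mu$, the positions at the ends of this window have rotation-invariant laws. For $\alpha=1$ the law is $\pi_1$, uniform on the ball. For $\alpha=2$ the density is at most $C\delta^{-1/2}e^{-(|x|-1)^2/(C\delta)}$, because the path must cross the sphere. These laws converge to $\pi_2$, uniform on the sphere.

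For two windows separated by a time $t\ge\delta$, the inner product is the heat kernel $p_t$ integrated against two such laws. The spherical average of $p_t$ at radii $r,r'$ is at most $Ct^{-1/2}/(rr')$. The inner product is therefore at most $C\min(t^{-1/2},t^{-3/2})$. Each of the $O(1)$ remaining lags gives $O(\delta^{-1/2})$. Dominated convergence of the Riemann sums yields

$$T\langle\bar\zeta_\alpha,\bar\zeta_\beta\rangle\longrightarrow\frac{2}{4\pi}\iint\frac{\pi_\alpha(dx)\pi_\beta(dy)}{|x-y|}.$$

The double integral equals $6/5$ for $\alpha=\beta=1$, and $1$ otherwise.

By Eq. (S1), the estimator $\hat c=(1-\lambda)\hat c_1+\lambda\hat c_2$, with $0\le\lambda\le1$, satisfies

$$\frac{\operatorname{Var}\hat c}{c^2}\le(1+\eta+o(1))\left[\frac2n+\frac{2(1-\lambda)^2}{5n}+\frac{2\lambda^2}m\right].$$

Take $\lambda=m/(5n+m)$ and let $\eta\to0$ slowly. The Cramér–Rao inequality then gives the upper bound on $1/\mathcal J$ in Eq. (2).

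## S3. From a change of concentration to a drift and pair exchanges

### S3.1 A virial identity

For $h\in C_c^\infty(\mathbb R^3)$, put

$$g_h=\frac{h(X_0)+h(X_T)}2-\frac12\int_0^T\Delta h(X_t)\,dt=h(X_0)+\frac12\int_0^T\nabla h\cdot dX_t.$$

The second form is Itô's formula. It gives

$$\|g_h\|^2=\int h^2+\frac T2\int|\nabla h|^2. \tag{S5}$$

At a time $t$ between readings, run independent Brownian motions backward from $x$ and forward from $y$. Let $v^-(x)$ and $v^+(y)$ be their patterns at the earlier and later readings, and put

$$\Phi_t(x,y)=\mathbb E\,\varphi\big(v^-(x)+v^+(y)\big).$$

**Lemma 1.** *Let $\xi$ be a smooth vector field with bounded derivatives, vanishing on $\partial K$, with $\operatorname{div}\xi=1-h$. Let $S$ be the symmetric part of $\nabla\xi$. Then*

$$\int\varphi\,(1-g_h)\,d\mu=-2\int_0^T\!\!\int S_{ik}(x)\,(\partial_{x_i}\partial_{y_k}\Phi_t)(x,x)\,dx\,dt. \tag{S6}$$

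*Proof.* Write $U=1-h$, $\rho_t(x)=\Phi_t(x,x)$ and

$$V(t)=\int U\rho_t\,dx=\int\varphi\,U(X_t)\,d\mu.$$

Let $A_x(t)=\int\xi\cdot(\nabla_x\Phi_t)(x,x)\,dx$, and define $A_y$ likewise. All integrands have Gaussian decay because $\varphi(0)=0$. Integration by parts gives $A_x+A_y=-V$, so

$$G:=A_y-A_x=2A_y+V=-2A_x-V.$$

Put $P=\nabla_x+\nabla_y$ and $Q=\nabla_y-\nabla_x$. Between readings, $\partial_t\Phi=(\Delta_x-\Delta_y)\Phi=-P\cdot Q\,\Phi$. Also,

$$Q_iQ_k=P_iP_k-2(\partial_{x_i}\partial_{y_k}+\partial_{x_k}\partial_{y_i}).$$

Since $P$ differentiates along the diagonal, integration by parts gives

$$G'=\int\rho_t\,\Delta U-4\int S_{ik}\,\partial_{x_i}\partial_{y_k}\Phi_t.$$

The last term has at most inverse-square-root singularities at the readings, so it is integrable in time.

At a reading time $t_j$, the function $\rho_{t_j}$ is smooth on each side of $\partial K$. Its gradient there is $\nabla_x\Phi_{t_j-}+\nabla_y\Phi_{t_j+}$, and both one-sided limits are dominated. Since $\xi=0$ on $\partial K$, integration by parts on each side gives

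$$A_x(t_j-)+A_y(t_j+)=-V(t_j).$$

Thus $G$ has no jumps. Also $A_x(0-)=A_y(T+)=0$, so $G(0+)=-V(0)$ and $G(T-)=V(T)$. Integrating $G'$ proves the claim. ∎

### S3.2 Local weights

**Lemma 2.** *In dimensions one and three there are absolute constants $\varepsilon\in(0,1/4)$ and $C$ with the following property. Start Brownian motion at $z$, and let $\tau$ be the smaller of $\ell^2$ and its exit time from the ball of radius $\ell$ about $z$. For $|x-z|\le\varepsilon\ell$ there are functions $W^0,W^1$ of $(\tau,X_\tau)$ such that*

$$\nabla^pu(0,x)=\mathbb E[W^pu(\tau,X_\tau)],\qquad\mathbb E|W^p|^2\le C\ell^{-2p},\qquad p=0,1,$$

*whenever $(\partial_s+\Delta)u=0$ near the closed space-time cylinder. In particular, $\mathbb EW^0=1$ and $\mathbb EW^1=0$.*

*Proof.* Let $\mathcal L=\partial_s+\Delta$. Take a cutoff $\chi$ at scale $\ell$ that equals $1$ at $(0,z)$ and vanishes on the exit boundary. Then $\mathcal Lu^2=2|\nabla u|^2$ and $\mathcal L(\chi^2|\nabla u|^2)\ge-C\ell^{-2}|\nabla u|^2$. For a large absolute constant $A$, the function $\chi^2|\nabla u|^2+A\ell^{-2}u^2$ is therefore a submartingale along the path. Hence

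$$|\nabla u(0,z)|^2\le A\ell^{-2}\,\mathbb Eu(\tau,X_\tau)^2.$$

Apply this $j$ times to successive derivatives of $u$, with radius $\ell/j$. The strong Markov property and the submartingale property of $u^2$ give

$$|\partial^\alpha u(0,z)|^2\le(Aj^2/\ell^2)^j\,\mathbb Eu(\tau,X_\tau)^2,\qquad|\alpha|=j.$$

The function $u(0,\cdot)$ is real analytic. For small $\varepsilon$, its Taylor series bounds $|u(0,x)|+\ell|\nabla u(0,x)|$ by $C(\mathbb Eu(\tau,X_\tau)^2)^{1/2}$. The Riesz representation theorem supplies the weights. They are power series in $(x-z)/\ell$, so they can be chosen jointly measurable and covariant under translation and scaling. ∎

We also need a radial version. If $u$ is radial in three dimensions, then $ru$ solves the one-dimensional equation. The stopped radial process started at $z$ has density $|X_\tau|/z$ relative to one-dimensional Brownian motion. For radii $x,z$ and $\ell\le z/2$, Lemma 2 therefore holds for the radial process, with weights

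$$\frac zxW^0,\qquad\frac zx\Big(W^1-\frac{W^0}x\Big) \tag{S7}$$

built from the one-dimensional ones.

### S3.3 Exchanging two pasts

Fix $(t,x)$. Choose $\ell_-$ and $\ell_+$ so that the backward and forward cylinders at $(t,x)$, of radius $2\ell_\pm$ and duration $\ell_\pm^2$, each either miss $\partial K$ or contain no reading. Let $O$ be the neighborhood of $x$ of radius $\varepsilon\min(\ell_-,\ell_+)$.

For a path with $X_t\in O$, let $W^p_-$ and $W^q_+$ be the weights computed from its past and future. Put

$$b_{pq}=\frac{\mathbf 1\{X_t\in O\}\,W_-^pW_+^q}{\mu(X_t\in O)}.$$

Any readings taken inside the cylinders are deterministic. Conditional expectations of functions of the pattern therefore solve the equation of Lemma 2 there. Since past and future are independent given $X_t$,

$$\int\varphi\,b_{pq}\,d\mu=(\partial_x^p\partial_y^q\Phi_t)(x,x).$$

This holds for every bounded function of the pattern. In particular $\int b_{00}\,d\mu=1$, and the other three functions have integral zero.

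Define $\kappa_{t,x}=b_{01}\otimes b_{10}-b_{11}\otimes b_{00}$. Then

$$\langle f_2,\kappa_{t,x}\rangle=(\partial_x\partial_y\Phi_t)(x,x),\qquad\|\kappa_{t,x}\|\le\frac C{\ell_-\ell_+\,\mu(X_t\in O)}. \tag{S8}$$

Indeed, $\varphi(v+v')$ is unchanged when the two pasts are exchanged, so its contributions to the two terms cancel. The remaining part $-\varphi(v)-\varphi(v')$ contributes only $\int\varphi\,b_{11}\,d\mu$. The norm bound follows from Lemma 2. In three dimensions, $\kappa$ carries the two derivative indices.

Both first factors in $\kappa_{t,x}$ have conditional mean zero given the path up to $t$. They are determined by the path up to $t+\ell_+^2$. Consequently,

$$\kappa_{t,x}\perp\kappa_{t',x'}\quad\text{if }t'\ge t+\ell_+^2. \tag{S9}$$

### S3.4 The pair kernel for the sphere

Call $h\in C_c^\infty$ *admissible* if it is radial, equals $1$ for $r\le r_0$ with some $r_0\in(0,1)$, and satisfies $\int_K(1-h)=0$. The radial field

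$$\xi(r)=r^{-2}\int_0^r(1-h(s))s^2\,ds$$

meets the conditions of Lemma 1. In radial variables, the integrand of Eq. (S6) is $\xi'(r)\,\partial_x\partial_y\Phi_t$.

Assume $\delta\le1$. For $j\delta<t<(j+1)\delta$ and $r\ge r_0$, use the radial weights with

$$\ell_-=\frac{r_0}4\max\big(|r-1|,\sqrt{t-j\delta}\big),\qquad\ell_+=\frac{r_0}4\max\big(|r-1|,\sqrt{(j+1)\delta-t}\big).$$

These choices satisfy the requirements of Secs. S3.2 and S3.3. Define

$$k=-2\int_0^T\!\!\int_{r_0}^\infty\xi'(r)\,\kappa_{t,r}\,4\pi r^2\,dr\,dt.$$

**Lemma 3.** *This integral converges absolutely in $L^2(\mu\otimes\mu)$, and for every $\varphi$,*

$$\int\varphi\,d\mu=\langle f_1,g_h\rangle+\langle f_2,k\rangle. \tag{S10}$$

*For $L\ge\sqrt\delta$, the part of $k$ from $|r-1|\ge L$ has norm at most $C\sqrt T/L$.*

*Proof.* By Eq. (S8), $r^2\|\kappa_{t,r}\|\le C/(\ell_-\ell_+\min(\ell_-,\ell_+))$. In the variables $r=1+y\sqrt\delta$ and $t=(j+s)\delta$, the norm of the integrand, including the Jacobian, is at most

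$$C\left[\frac1{y^2+s}+\frac1{y^2+1-s}\right]. \tag{S11}$$

This is integrable on $\mathbb R\times(0,1)$. Equation (S10) now follows from Eqs. (S6) and (S8).

At a fixed time, the region $L\le|r-1|<2L$ contributes norm at most $CL^{-2}$. By Eq. (S9), contributions more than $4L^2$ apart in time are orthogonal. Their time integral thus has squared norm at most $CT/L^2$. Summing the norms over dyadic regions finishes the proof. ∎

## S4. The sharp contribution of a clock tick

The layer $|r-1|\lesssim\sqrt\delta$ requires an exact constant.

**Proposition.** *Fix an admissible $h$ and $\eta>0$. For small $\delta$, large $m$, and every $\varphi$,*

$$|\langle f_2,k\rangle|\le\left(\frac{|1-h(1)|}2+\eta\right)\sqrt m\,\|f_2\|+C\delta^{-1/4}\sqrt m\,\|f_3\|. \tag{S12}$$

We will show that only the part of $k$ that is bilinear in the $m$ increments matters, and then bound that part through its rank.

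### S4.1 Rescaling the layer

Put $Y_s=(|X_{s\delta}|-1)/\sqrt\delta$, and let $\nu_\delta$ be its law under $\mu/(4\pi\sqrt\delta)$. Let $\nu$ be the law of one-dimensional two-sided Brownian motion with Lebesgue marginals. In both cases, $v_j=\mathbf 1\{Y_j\le0\}$.

Through Sec. S4.4 we use $\nu_\delta$ in place of $\mu$ and multiply $k$ by $4\pi\sqrt\delta$. This preserves Eq. (S10) and the norm bounds for $k$. It reduces Eq. (S12) to the same inequality without the factor $\delta^{-1/4}$.

Consider a piece of path confined to a fixed bounded interval, either over a fixed window or between the two stopping times of Sec. S3.3. For small $\delta$, its law under $\nu_\delta$ has density

$$\varrho=(1+\sqrt\delta\,Y_{\rm start})(1+\sqrt\delta\,Y_{\rm end})$$

relative to $\nu$, and $\varrho\to1$ uniformly. Paths that visit a fixed bounded interval and also leave $[-L,L]$ within a fixed window have measure tending to zero as $L\to\infty$. This is uniform in $\delta$, by Gaussian tails.

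It follows that inner products among increments and bounded functions supported on confined pieces of path converge to their values under $\nu$. By Eq. (S7) and truncation, the same holds when the rescaled factors $b_{pq}$ are included. Their limits are the corresponding one-dimensional factors.

### S4.2 Null functions

A *null function* is a bounded function $g$ of $Y$ on an integer window $[-B,B]$ that vanishes unless $|Y|$ stays below some fixed level there, and that satisfies

$$\mathbb E_\nu[g\mid Y_{-B},Y_B]=0,\qquad\int g\,v_i\,d\nu=0\quad(|i|<B).$$

Under $\nu_\delta$ we replace $g$ by $g/\varrho$, which has exactly the same two properties.

**Lemma 4.** *For a null function $g$ and small $\delta$, there is a function $q$ of two paths on the same window, with $\|q\|\le C$ and with conditional mean zero given both paths outside the window, such that*

$$\langle\psi,\sigma^jg\rangle=\langle\mathsf d\psi,\sigma^jq\rangle.$$

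*This holds for every $\psi$ on $\mathbb Z_+^{m+1}$ with $\psi(0)=0$, whenever the shifted window lies in $[0,m]$.*

*Proof.* We suppress the shift. Let $e$ denote the two endpoint positions and $x$ the readings strictly inside the window. Let $\bar\psi(e,x)$ and $\overline{\mathsf d\psi}(e,x;e',x')$ be the averages over the paths outside. Write $1_i$ for the $i$th unit vector. Then

$$\psi(v+1_i)-\psi(v)=\psi(v'+1_i)-\psi(v')+\mathsf d\psi(v,v'+1_i)-\mathsf d\psi(v+1_i,v').$$

Average this identity with $x'=0$ and $e'$ uniform on $[-1,1]^2$. For $x_i=0$ we obtain

$$\bar\psi(e,x+1_i)-\bar\psi(e,x)=L_i+\frac14\int_{[-1,1]^2}\Big[\overline{\mathsf d\psi}(e,x;e',1_i)-\overline{\mathsf d\psi}(e,x+1_i;e',0)\Big]de',$$

where $L_i$ does not depend on $(e,x)$. Telescoping expresses $\bar\psi(e,x)$ as $\bar\psi(e,0)+\sum_iL_ix_i$ plus at most $2B$ such integrals.

The first two terms vanish when integrated against $g$. What remains is the integral of $\overline{\mathsf d\psi}$ against a signed measure on $(e,x,e',x')$. This measure has bounded density, compact support, and total mass zero for each $(e,e')$. The density of $(e,x)$ under $\nu_\delta$ is bounded below on compact sets, uniformly for small $\delta$. Dividing by the two such densities gives $q$. ∎

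### S4.3 Null functions and increments are complete

**Lemma 5.** *The null functions and the increments $w_j$, $j\in\mathbb Z$, span a dense subspace of $L^2(\nu)$.*

*Proof.* Let $H_B$ consist of the $L^2$ functions of the window $[-B,B]$ with conditional mean zero given its endpoints. By the Markov property, they are orthogonal to functions of the path outside. The union $H=\bigcup_BH_B$ is a shift-invariant vector space.

This space is dense. To see this, let $g$ depend on a fixed window, with $|g|\le C\,\mathbf 1\{|Y_0|\le L\}$. The Brownian bridge density gives $|\mathbb E[g\mid Y_{\pm B}]|\le CB^{-1/2}$. Hence $\|\mathbb E[g\mid Y_{\pm B}]\|^2\le CB^{-1/2}\|g\|_1\to0$, and such functions $g$ are dense.

Truncation and recentering show that bounded functions supported on confined paths are dense in $H_B$. Orthogonality to all increments imposes only finitely many continuous linear conditions on $H_B$. The null functions are therefore dense in the subspace of $H_B$ satisfying these conditions.

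For $g\in H$, the sequence $\langle\sigma^jg,g\rangle$ has finite support. Since $H$ is dense, $\sigma$ has absolutely continuous spectrum. Write $[g,g']\in L^1$ for the cross-spectral density, so that

$$\|[g,g']\|_1\le\|g\|\|g'\|,\qquad[P(\sigma)g,g']=P\,[g,g']$$

for Laurent polynomials $P$. For $g\in H$, the function $P_g=[g,w_0]$ is such a polynomial. Choose $g_0\in H$ with $P_{g_0}\not\equiv0$.

Suppose $\zeta$ is orthogonal to all null functions and increments. For $g\in H$, the function $P_{g_0}(\sigma)g-P_g(\sigma)g_0$ and its shifts lie in $H$ and are orthogonal to all increments. They are thus orthogonal to $\zeta$, which gives

$$P_{g_0}[g,\zeta]=[g,w_0]\,[g_0,\zeta]\quad\text{almost everywhere}.$$

Passing to almost everywhere convergent subsequences extends this to every $g\in L^2(\nu)$. For $g=\zeta$ the right side vanishes. Since $P_{g_0}$ has finitely many zeros, $[\zeta,\zeta]=0$, so $\zeta=0$. ∎

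### S4.4 Proof of the Proposition

Say that $g$ has *bounded shifts* if $\|\sum_jx_j\sigma^jg\|^2\le C\sum_jx_j^2$, uniformly for small $\delta$. In that case,

$$\Big\|\sum_{j=0}^{m-1}\sigma^j(g\otimes g')\Big\|\le C\sqrt m\,\|g'\|\quad\text{for every }g'. \tag{S13}$$

Increments have bounded shifts by Eq. (S3). Null functions and the factors $b_{01},b_{11}$ do too, because their distant shifts are orthogonal.

We make five successive changes to $k$. Each has norm at most $\eta\sqrt m$ for small $\delta$ and large $m$.

1. Discard $|r-1|>R\sqrt\delta$, with $R$ large (Lemma 3). What remains is $\sum_{j<m}\sigma^jk_0$, where $k_0$ comes from the first tick.
2. Replace $k_0$ by a fixed finite linear combination of the kernels $\kappa$ in its integral. Under $\nu$, the limiting integral lies in their closed span. By Sec. S4.1 and the majorant (S11), the norm of the error under $\nu_\delta$ converges to its value under $\nu$. Shifts of this error more than $R^2+1$ apart are orthogonal by Eq. (S9). We are left with a finite sum of terms $\sum_j\sigma^j(\alpha\otimes\beta)$, where each $\alpha$ has bounded shifts.
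3. Replace each $\beta$ by a finite combination of increments and null functions, using Lemma 5, Sec. S4.1 and Eq. (S13).
4. The new second factors have bounded shifts. Replace each $\alpha$ in the same way.
5. Discard the $O(1)$ shifts whose windows leave $[0,m]$.

Consider a resulting term with a null factor $g$. Since $f_2$ is symmetric, we may put this factor first. Lemma 4, applied to $\psi=f_2(\cdot,v'')$, gives

$$\Big|\Big\langle f_2,\sum_j\sigma^j(g\otimes g')\Big\rangle\Big|=\Big|\Big\langle f_3,\sum_j\sigma^j(q\otimes g')\Big\rangle\Big|\le C\sqrt m\,\|f_3\|,$$

because distant shifts of $q$ are orthogonal.

The other terms, after symmetrization, form a kernel

$$k^\circ=\sum_{i,j=1}^m A_{ij}\,w_i\otimes w_j,$$

whose coefficients and bandwidth are bounded independently of $\delta$ and $m$. We have shown that, for every $\varphi$,

$$|\langle f_2,k-k^\circ\rangle|\le5\eta\sqrt m\,\|f_2\|+C\sqrt m\,\|f_3\|. \tag{S14}$$

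To bound $k^\circ$, apply this to $\varphi^\circ=\frac12\sum A_{ij}w_iw_j$, for which $f_2=k^\circ$ and $f_3=0$. Together with Eq. (S10), it gives

$$\|k^\circ\|^2\le\Big|\int\varphi^\circ(1-g_h)\,d\nu_\delta\Big|+5\eta\sqrt m\,\|k^\circ\|.$$

Each product $w_iw_j$ that occurs depends on a physical time window $[s,t]\subset[0,T]$ of length $O(\delta)$. It vanishes unless the path crosses the sphere in that window. Dynkin's formula in both time directions shows that the conditional mean of $g_h$ given the window is

$$\frac{h(X_s)+h(X_t)}2-\frac12\int_s^t\Delta h(X_u)\,du.$$

Since $h$ is smooth, $\int w_iw_j(g_h-h(1))\,d\nu_\delta=O(\sqrt\delta)$. Viewing $k^\circ$ as an integral operator, we obtain

$$\int\varphi^\circ(1-g_h)\,d\nu_\delta=\frac{1-h(1)}2\operatorname{tr}k^\circ+O(m\sqrt\delta).$$

This operator has rank at most $m$, so $|\operatorname{tr}k^\circ|\le\sqrt m\,\|k^\circ\|$. For small $\delta$ it follows that

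$$\|k^\circ\|\le\left(\frac{|1-h(1)|}2+6\eta\right)\sqrt m.$$

Insert this in Eq. (S14) and rename $11\eta$ as $\eta$. ∎

### S4.5 Completion of Theorem 1

We return to the measure $\mu$. Passing to subsequences, assume that $m/n$ converges in $[0,\infty]$.

*Finite limit.* Equations (S1), (S2), (S10) and (S12), with the Cauchy–Schwarz inequality, give

$$\mathcal J\le c\|g_h\|^2+2m\left(\frac{|1-h(1)|}2+\eta\right)^2+\frac{Cm}{c\sqrt\delta}. \tag{S15}$$

Here $m=O(n)$ and $\delta\ge1/(Cc)$, so the last term is $o(n)$. The term $c\int h^2$ arising from Eq. (S5) is also $o(n)$.

For $0\le s\le1$, consider

$$h_s(r)=\begin{cases}s+\frac52(1-s)(1-r^2),&r\le1,\\ s/r,&r\ge1.\end{cases}$$

Its mean over $K$ is $1$, and $\int|\nabla h_s|^2=4\pi[s^2+5(1-s)^2]$. Admissible functions approximate both this energy and the value $h_s(1)=s$. To obtain them, smooth $h_s$, cut it off far away, flatten it to $1$ in a tiny ball, and restore the mean with a small bump. Hence

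$$\mathcal J\le\tfrac12\big[ns^2+(5n+m)(1-s)^2\big]+o(n).$$

Take $s$ to be the limit of $(5n+m)/(6n+m)$. Then

$$\mathcal J\le\frac{n(5n+m)}{2(6n+m)}+o(n),$$

and the main term is the reciprocal of the bracket in Eq. (2).

*Infinite limit.* Fix $L>0$ and take an admissible $h$ equal to $1$ for $r\le1+L$. Then $\xi'$ vanishes there, and Lemma 3 gives $\mathcal J\le c\|g_h\|^2+CT/L^2$. The energy of $h$ can be made arbitrarily close to $4\pi(1+L)$. Taking the limit and then letting $L\to0$ gives $\mathcal J\le n/2+o(n)$.

Together with Sec. S2, this proves Theorem 1. ∎

## S5. Equilibrium sensors

### S5.1 Definition

A molecule is either at a point outside $K$ or in a set $E$ of internal states, such as positions in $K$ and bound states.

We begin with noninteracting molecules. Let $\mu$ now be the law of a stationary, reversible, right-continuous strong Markov process that is Brownian outside $K$, where its invariant measure is Lebesgue measure. Assume that the paths meeting $E$ during $[0,T]$ have finite measure. Let $\mathbb P_c^0$ describe a Poisson process of intensity $c\mu$, together with independent auxiliary variables whose law does not depend on $c$. The *record* consists of these variables and the unlabeled configuration in $E$ at every time in $[0,T]$.

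Interactions are introduced by a change of law,

$$d\mathbb P_c=\frac{\Lambda}{Z(c)}\,d\mathbb P_c^0,\qquad c>0,$$

where $\Lambda\ge0$ depends only on the record and not on $c$. We call this an *equilibrium sensor* if two conditions hold on $[0,T]$:

- The molecules and the sensor form a stationary reversible Markov process, the same one for every $T$.
- The molecules outside $K$ form a Poisson field of density $c$ at each time, and they move as independent Brownian motions while outside.

For example, let each molecule in $K$ bind at rate $k_{\rm on}$ and be released uniformly in $K$ at rate $k_{\rm off}$. A single saturable receptor is obtained from

$$\Lambda=\mathbf 1\{\text{at most one molecule is bound at all times}\}\exp\Big(k_{\rm on}\int_0^T\mathbf 1\{\text{occupied}\}\,N_{\rm free}(t)\,dt\Big),$$

where $N_{\rm free}$ counts the unbound molecules in $K$. The same change of jump rates, with a Boltzmann factor for the initial state, gives cooperative arrays that obey detailed balance.

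### S5.2 Proof of Theorem 2

Let $M$ be the number of paths that meet $E$ during $[0,T]$. The likelihood of these paths depends on $c$ only through $c^M$ and a normalization. Thus $M$ has all moments, and the score of the record is $\mathbb E_c[M\mid\text{record}]-\mathbb E_cM$.

Take $h\in C_c^\infty$ equal to $1$ within distance $L$ of $K$, and set $h=1$ on $E$. Take $\xi$ with bounded derivatives and $\operatorname{div}\xi=1-h$, vanishing within distance $L$ of $K$. Such fields are constructed below.

*The identity without interactions.* Let $F$ be a bounded function of the configurations in $E$ at finitely many times. The pattern of a path is now its contribution to these configurations. Readings of a molecule outside $K$ are empty. Hence $\Phi_t(x,y)$ is smooth there and satisfies the equation used in Lemma 1, also across reading times. That lemma holds with the same proof.

Use Sec. S3.3 in three dimensions, with $\ell_\pm=\operatorname{dist}(x,K)/4$. For a kernel $\kappa$ whose integral in the first variable vanishes, put

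$$I(\kappa)=\sum_{X\ne X'}\kappa(X,X')-c\sum_X\int\kappa(X,X')\,\mu(dX'),$$

where the sums run over molecules. The Mecke formula and Poisson isometry [16] give

$$\mathbb E^0_c[F\,I(\kappa)]=c^2\langle f_2,\kappa\rangle,\qquad\mathbb E^0_cI(\kappa)^2\le2c^2\|\kappa\|^2.$$

Define

$$\mathcal Y=-\frac2c\int_0^T\!\!\int S_{ik}(x)\,I(\kappa^{ik}_{t,x})\,dx\,dt.$$

The integral converges absolutely in $L^2$, since $\|\kappa_{t,x}\|\le C\operatorname{dist}(x,K)^{-5}$. By Eqs. (S6) and (S8), the variable $M-\sum_Xg_h(X)-\mathcal Y$ is uncorrelated with every such $F$. Its conditional mean given the record is therefore constant under $\mathbb P_c^0$.

*Variances with interactions.* Fix $t\in[0,T]$. The Markov property and reversibility show that the two-sided paths of the molecules outside $K$ at time $t$, stopped on reaching $K$, have the same joint law under $\mathbb P_c$ and $\mathbb P_c^0$. The same is then true of the family $I(\kappa_{t,x})$ indexed by $x$. Each member also has conditional mean zero given the history up to $t$, because of the factor $W_+^1$. The orthogonality (S9) thus holds for these variables under $\mathbb P_c$.

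Consider the shell $\ell\le\operatorname{dist}(x,K)<2\ell$, of volume $V_\ell$. At a fixed time, kernels with $|x-x'|>C\ell$ have disjoint supports. Their spatial integral has squared norm at most $CV_\ell\,\ell^3\ell^{-10}$. Time integration multiplies this by at most $CT\ell^2$. Consequently,

$$(\mathbb E_c\mathcal Y^2)^{1/2}\le C\|S\|_\infty\sqrt T\sum_{\ell=L,2L,4L,\dots}(V_\ell\,\ell^{-5})^{1/2}, \tag{S16}$$

with $C$ absolute. The sum converges because $V_\ell=O(\ell^3)$ for large $\ell$.

Since $\nabla h$ is supported outside $K$, Itô's formula gives

$$\operatorname{Var}_c\sum_Xg_h(X)=\operatorname{Var}_c\sum_Xh(X_0)+\frac{cT}2\int|\nabla h|^2.$$

The first term is finite and independent of $T$.

*The bound.* Multiplication by $\Lambda$ does not change conditional laws given the record. The score is therefore the centered conditional mean of $\sum_Xg_h(X)+\mathcal Y$ under $\mathbb P_c$ as well. Conditioning reduces variance, so

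$$\limsup_{T\to\infty}\sqrt{\frac{\mathcal J}T}\le\Big(\frac c2\int|\nabla h|^2\Big)^{1/2}+C\|S\|_\infty\sum_\ell(V_\ell\,\ell^{-5})^{1/2}. \tag{S17}$$

For the ball, take $L\le1$ and a radial $h$ with $0\le h\le1$ and energy arbitrarily close to $4\pi(1+L)$. The radial field of Sec. S3.4 has $\|S\|_\infty$ bounded by an absolute constant, and $V_\ell\le C\ell(1+\ell)^2$. Equation (S17) then gives the bound $\sqrt{2\pi c(1+L)}+CL^{-2}$. Choosing $L=c^{-1/6}$ proves Eq. (3).

For general $K$, the quantity $4\pi\operatorname{Cap}K$ is the infimum of $\int|\nabla h|^2$ over $h\in C_c^\infty$ equal to $1$ near $K$. Filling the bounded components of the complement does not change it. We may therefore assume that the complement is connected and that $0\in K$.

For such an $h$, put $\xi_1=(1-h)(x/3+\beta x/|x|^3)$. The function $1-h-\operatorname{div}\xi_1$ has compact support outside $K$, and we choose $\beta$ so that its integral vanishes. On a connected open set, a smooth compactly supported function of integral zero is the divergence of a smooth compactly supported field. Adding this field to $\xi_1$ gives the required $\xi$, for some $L>0$.

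The last term of Eq. (S17) now depends on neither $c$ nor the sensor. Letting $c\to\infty$ and then minimizing over $h$ completes the proof. ∎

## S6. The capacity integral

Theorem 1 holds along arbitrary sequences. Its relative error is therefore uniformly small for $c\ge c_0$, provided $c_0$ and $T$ are large and $\delta$ is small. By Eq. (S2), the range $c<c_0$ contributes $O(\sqrt{c_0T})=o(\sqrt{n_{\max}})$ to the integral. Hence

$$\int_0^{c_{\max}}\sqrt{\mathcal J}\,\frac{dc}c=(1+o(1))\int_0^{n_{\max}}\sqrt{\frac{5n+m}{2n(6n+m)}}\,dn.$$

The substitution $n=n_{\max}u^2$ turns the last integral into

$$\sqrt{2n_{\max}}\int_0^1\sqrt{\frac{5u^2+x}{6u^2+x}}\,du.$$

Dividing by $\sqrt{2\pi e}$ and taking the logarithm gives Eq. (4). ∎
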